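\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\FI}{FI}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\poly}{poly}

\title{Conditional Correlation Determines When Gradient Descent\\ Learns Tree-Structured Boolean Circuits}
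\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malach and Shalev-Shwartz proved that layerwise gradient descent learns a tree-structured Boolean circuit under a product distribution, provided that every influencing gate is correlated with the label. We replace this assumption by a much weaker one, \emph{conditional correlation}: the relevant bits can be revealed, at most $k$ at a time, so that each has correlation $\Delta$ with the label given the other revealed bits. Under this assumption, noisy gradient descent recovers the circuit exactly in time $\poly(n^k,1/\Delta)$. It trains all layers together, from a random initialization, on a network with three weights per gate. More generally, for every tree-structured circuit, possibly noisy, and every product distribution, it matches the best predictor based on the bits that can be revealed in this way. We prove a matching lower bound for each circuit and distribution: once irrelevant bits are added, no statistical query algorithm is more than polynomially faster. In this sense conditional correlation is both necessary and sufficient for efficient learning. As one consequence, gradient descent learns all AND/OR/NOT trees under all product distributions, with no correlation assumption.
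\end{abstract}

\section{Introduction and Motivation}

A small deep network can \textbf{express} every Boolean circuit shaped like a binary tree. Gradient descent cannot efficiently \textbf{learn} all of them, because they include the parities \citep{kearns98}. These circuits are therefore a good test case for a basic question: which \textbf{property} of the data decides whether training succeeds?

\citet{mss19} proposed the Local Correlation Assumption (LCA). It requires the output $z$ of every influencing node, including the input bits, to satisfy $|\E[zy]|>|\E[y]|+\Delta$, where $y$ is the label. Their Theorem~1 shows that, for non-degenerate product distributions satisfying LCA, layerwise gradient descent recovers the circuit in polynomial time. They also point out that some assumption is needed, since the class as a whole is hard.

However, LCA excludes many easy problems. Take uniform bits in $\{\pm1\}$ and the label
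\[
y=x_1\cdot(x_2\wedge x_3).
\]
The pair $(x_2,x_3)$ is independent of $y$, so a gate that is trained to predict the label from this pair receives no signal. But $x_1$ is correlated with $y$, and once $x_1$ is known, $x_2$ and $x_3$ are correlated with $y$ too. Backpropagation can use this, because the signal that it sends to one gate is multiplied by features that other gates have already learned. Nesting this example gives circuits with polynomially many relevant bits, of which just one is correlated with the label.

In this paper we show that such \emph{conditional correlation} characterizes the efficient learning of tree-structured circuits under product distributions. Call a set of bits $(k,\Delta)$-reachable if it can be revealed at most $k$ bits at a time, with each new bit having correlation at least $\Delta$ with the label given the other revealed bits. We prove the following.
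\begin{itemize}
\item Noisy gradient descent, run on all layers at once, matches the best predictor based on the reachable bits in time $\poly(n^k,1/\Delta,1/\epsilon)$. This holds for every circuit and every product distribution, also when the gates and the label are noisy (Theorem~\ref{thm:main}).
\item If the circuit is noiseless and all its relevant bits are reachable, the trained network computes it exactly (Theorem~\ref{thm:exact}). LCA implies this with $k=1$ and without any conditioning.
\item The guarantee is optimal up to a polynomial. Hide the bits of any given instance among irrelevant copies. Any loss that a statistical query algorithm achieves on the resulting family is also achieved by noisy gradient descent, up to $\epsilon$ and with polynomial overhead (Theorem~\ref{thm:lower} and Corollary~\ref{cor:simulate}).
\end{itemize}

We keep the tree architecture of Malach and Shalev-Shwartz, but use a bilinear unit in place of each of their ReLU blocks. Our polynomials have a much higher degree than theirs: under LCA they need only $O(\Delta^{-6}\log(n/\delta))$ examples. Their second theorem also covers some non-product distributions, which we do not treat. The improvement is in the set of learnable product instances, which becomes the largest possible for statistical query algorithms, and in the removal of layerwise training.

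\section{Related Work}

Several lines of research bear on our results. We describe the closest ones and the ideas that we take from them.

\textbf{Learning deep hierarchies.} Following \citet{mss19}, layerwise guarantees were proved for random hierarchy models \citep{rdkl26} and for hierarchies whose intermediate labels are observed \citep{daniely26}. \citet{rwl26} learn hierarchical staircase functions under the uniform distribution by layerwise coordinate descent, extending \citet{abbe21}. They need no tree, but their bounds are polynomial in the number of nonzero Fourier coefficients, which for our circuits can be exponential. \citet{azl23} train the layers of a deep quadratic network together, for targets whose higher layers contribute progressively less. These works give sufficient conditions for learning. We give a condition that is also necessary.

\textbf{Staircases and leaps.} The idea that known coordinates help to find new ones is due to \citet{abbe21,abbe22,abbe23}. For functions of a constant number of coordinates, the resulting leap exponent characterizes the statistical query complexity \citep{joshi24}. Our notion of reachability is a quantitative version of the leap, and our lower bound follows the same second-moment method. The new difficulty is in the upper bound. All $n$ bits may be relevant, so a conditional correlation can be spread over exponentially many monomials, and the learner has to find it with $O(n)$ weights.

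\textbf{Read-once formulas and tree networks.} \citet{schapire94} learns probabilistic read-once AND/OR/NOT formulas under product distributions with a special-purpose algorithm, even when the tree is unknown. \citet{limossel25} prove lower bounds for hierarchical functions through noise sensitivity. Our network is a tree tensor network \citep{cohen16} with a form of weight normalization \citep{salimans16}. Bilinear relaxations of gates also appear in \citet{petersen22}. \citet{furman26} show that, for realizable targets, the minimum-norm local minima of tree tensor networks are global, while degenerate saddles can make training slow. They do not bound the training time. For Boolean trees, we determine when it is polynomial.

\textbf{Noisy gradient descent.} Our algorithm is stochastic gradient Langevin dynamics \citep{welling11}. We use a theorem of \citet{bala22}, which gives approximate stationarity without any mixing assumption. \citet{liu24} showed that approximate stationarity of a Markov chain can suffice for optimization and inference. \citet{zhang17} used the divergence of a vector field to prove escape from flat regions. Our main technical contribution is a set of coordinates in which the objective of the deep network is monotone, together with vector fields that move one coordinate at a time.

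\section{Problem Setting}

Let $\mathcal X=\{\pm1\}^n$ with $n=2^d\ge2$. Fix the full binary tree of depth $d$ whose leaves are $1,\dots,n$. We write $V$ for its inner nodes, called gates, $o$ for its root, and $v0,v1$ for the children of $v$. For $A\subseteq[n]$, let $V(A)$ be the set of gates that lie above some leaf in $A$.

A \emph{noiseless circuit} places an arbitrary function $\{\pm1\}^2\to\{\pm1\}$ at every gate. We also allow \emph{noisy circuits}. In these, each gate outputs $1$ with a probability that depends arbitrarily on its two inputs, and different gates use independent coins. This includes random label noise. A \emph{tree distribution} $\D$ draws $x$ from a product distribution, with $p_j=\Pr[x_j=1]$, and lets $y$ be the output of a circuit on $x$. The learner knows the tree, but neither the gates nor the $p_j$.

Let $f(x)$ be the expected output of the circuit on $x\in\mathcal X$. Let $\tilde x_j$ be $x_j$ standardized to mean $0$ and variance $1$. The products $\prod_{j\in A}\tilde x_j$ form an orthonormal basis, and $\hat f(A)$ denotes the coefficients of $f$ in this basis. If $A$ contains a bit with $p_j\in\{0,1\}$, we set $\hat f(A)=0$. We measure a predictor $g$ by $L_\D(g)=\E(y-g(x))^2$, which bounds the classification error of $\sign g$. The least loss of any function of the bits in $S$ is
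\begin{equation}\label{eq:R}
R(S)=\E\big(y-\E[y\mid x_S]\big)^2=1-\sum_{A\subseteq S}\hat f(A)^2 .
\end{equation}

The network has one \emph{neural-gate} for each $v\in V$, with weights $\theta_v\in\reals^3$. Let $\Phi(a,b)=(a,b,ab)$. Leaf $j$ outputs a standardized copy $u_j$ of $x_j$, and gate $v$ outputs
\[
u_v=\inner{w_v,\Phi(u_{v0},u_{v1})},\qquad w_v=\frac{\theta_v}{\sqrt{1+\norm{\theta_v}^2}} .
\]
We write $u=u_o$ for the output. Training maximizes its squared correlation with the label,
\[
J(\theta)=a(\theta)^2,\qquad a(\theta)=\E[y\,u(x)],
\]
using weight decay and Gaussian noise. No loss is attached to the inner gates. Algorithm~\ref{alg} gives the details. There, $\E_Z$ is the average over a batch $Z$, and $\phi_K$ clips a number to $[-K,K]$. The algorithm stops at a random time, so its last step may be shorter than the others. It has a single parameter $\beta$, and uses $O(\beta^{25})$ examples and $O(n\beta^{25})$ arithmetic operations. We have not tried to optimize the exponents.

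\begin{algorithm}[h]
\caption{End-to-End Noisy Gradient Descent}\label{alg}
\begin{algorithmic}
\STATE \textbf{input}: an integer $\beta\ge1$. Set $\eta=\beta^{-7}$, $B=\beta^{10}$, $T=\beta^{13}$, $M=\beta^{25}$.
\STATE From $M$ examples, compute $\hat p_j=(1+\#\{x_j=1\})/(M+2)$.
\STATE Standardize the leaves: $u_j=(x_j-2\hat p_j+1)/(2\sqrt{\hat p_j(1-\hat p_j)})$.
\STATE Draw $\theta\sim N(0,I)$, and draw $T^*$ uniformly from the interval $[0,T]$.
\FOR{$t=1,\dots,\lceil T^*\rceil$}
\STATE Let $\eta_t=\eta\min(1,T^*-t+1)$. Draw fresh batches $Z,Z'$ of size $B$, and $\xi\sim N(0,I)$.
\STATE $\theta\leftarrow(1-\eta_t)\theta+2\beta\eta_t\,\E_Z[yu]\,\E_{Z'}[y\nabla_\theta u]+\sqrt{2\eta_t}\,\xi$
\ENDFOR
\STATE On a fresh batch $Z$ of size $B$, compute $\hat a=\E_Z[yu]$ and $\hat b=\E_Z[y]$.
\STATE Return $\Net=\phi_1(\hat b+\hat a\,u)$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

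We first define the property that replaces LCA. For $j\notin S$, the \emph{conditional correlation} $c(j\mid S)\ge0$ is given by
\begin{equation}\label{eq:c}
c(j\mid S)^2=R(S)-R(S\cup\{j\})=\sum_{j\in A\subseteq S\cup\{j\}}\hat f(A)^2 .
\end{equation}
For a non-constant bit this equals $\E\big[\E[y\tilde x_j\mid x_S]^2\big]$, which explains the name.

\begin{definition}
A set $S\subseteq[n]$ is $(k,\Delta)$-reachable if there is a chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_r=S$ such that, for every $i$,
\[
|S_i\setminus S_{i-1}|\le k\qquad\text{and}\qquad c(j\mid S_i\setminus\{j\})\ge\Delta\ \text{ for all } j\in S_i\setminus S_{i-1}.
\]
\end{definition}

By \eqref{eq:c}, $c(j\mid S)$ is nondecreasing in $S$, so a union of reachable sets is reachable. Let $S_{k,\Delta}$ be the largest reachable set, and let $\opt_{k,\Delta}(\D)=R(S_{k,\Delta})$. Throughout, $k\ge1$ is an integer and $\Delta,\epsilon,\delta\in(0,1]$. Our main theorem makes no assumption on the circuit or on the $p_j$.

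\begin{theorem}\label{thm:main}
Let $\D$ be any tree distribution. If $\beta\ge10^5\,n^{3k+2}/(\Delta\epsilon)^2$, then the output of Algorithm~\ref{alg} satisfies
\[
\E\,L_\D(\Net)\le\opt_{k,\Delta}(\D)+\epsilon .
\]
\end{theorem}

The algorithm is not told $k$ or $\Delta$, so it competes with every pair that its budget allows. It comes within $\epsilon$ of the Bayes loss $R([n])$ under the following Conditional Correlation Assumption.

\begin{assumption}[CCA with parameters $k,\Delta$]
Every bit on which $f:\mathcal X\to\reals$ depends is in $S_{k,\Delta}$.
\end{assumption}

For noiseless circuits, CCA gives exact recovery, including on inputs of exponentially small probability.

\begin{theorem}\label{thm:exact}
Let $\D$ be a noiseless tree distribution that satisfies CCA with parameters $k,\Delta$. Run Algorithm~\ref{alg} as in Theorem~\ref{thm:main}, with $\epsilon=\delta\Delta^4/(320n)^2$. Let $\overline\Net$ be the returned network, evaluated with $\phi_{4/\Delta}$ applied to the output of every node. Then, with probability at least $1-\delta$,
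\[
\sign\overline\Net(x)=f(x)\quad\text{for all }x\in\mathcal X .
\]
\end{theorem}

The proofs are in the appendix, and we outline the main idea here. For each gate $v$ we define a number $\zeta_v\in[0,1]$. It measures how well $w_v$ is aligned with the best choice of weights, \emph{given the features that the children of $v$ currently compute}. In these coordinates the objective has a simple form:
\[
J=\sum_{A\ne\emptyset}\hat f(A)^2\prod_{v\in V(A)}\zeta_v .
\]
All the coefficients are nonnegative, so increasing $\zeta_v$ never hurts. The coordinates are singular, and changing $\theta_v$ also changes the coordinates of all the ancestors of $v$. However, we can undo this side effect by rotating the weights of the ancestors. These rotations preserve volume and weight decay, and their speed stays bounded near the singularities.

Approximate stationarity along this motion has two consequences. First, even a gate that receives no signal has $\zeta_v$ of constant size on average, whatever the other coordinates are. One step of a chain adds at most $kd$ gates, so its signal is damped by a factor of at most $6^{kd}\le n^{3k}$. Second, a gate that receives a signal has $\zeta_v$ close to $1$. Together these let us climb the chain, and the errors of the different steps only add up.

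\subsection{Conditional Correlation is Necessary}

A single known distribution needs no learning, so a lower bound must concern a family. We use the family obtained by adding irrelevant bits. Given $\D$ and $\pi\in[n]^n$, the \emph{padding} $\D_\pi$ has $n^2$ independent bits $x_{j,i}$, where $x_{j,i}$ is distributed as $x_j$. Its label is the output of the circuit on $(x_{1,\pi_1},\dots,x_{n,\pi_n})$. This is a tree distribution of depth $2d$, whose bottom $d$ levels only pass on one of their inputs. By \eqref{eq:c}, padding does not change $\opt_{k,\Delta}$ or the Bayes loss.

A statistical query (SQ) algorithm \citep{kearns98} asks for expectations of functions of $(x,y)$ with values in $[-1,1]$. The answers are accurate up to a tolerance $\tau\le1$, and its guarantee must hold for all such answers. This is the usual model for gradient methods with inexact gradients, on any architecture.

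\begin{theorem}\label{thm:lower}
Let $\D$ be any tree distribution, and let $\kappa=2\Delta^2+n^{-k-1}$. For every SQ algorithm with $Q$ queries of tolerance $\tau$, even one that knows $\D$, there are a padding $\D_\pi$ and valid answers for which its output $g$ satisfies
\[
\E\,L_{\D_\pi}(g)\ge\opt_{k,\Delta}(\D)-\frac{Q\kappa}{\tau^2}-2\sqrt\kappa .
\]
\end{theorem}

For example, take $\Delta=n^{-k}$. Then $n^{O(k)}$ steps suffice to come within any constant of $\opt_{k,\Delta}$, and beating it by a constant requires $Q/\tau^2=n^{\Omega(k)}$. Since the same quantity appears in both theorems, we can eliminate it.

\begin{corollary}\label{cor:simulate}
Suppose that an SQ algorithm with $Q\ge1$ queries of tolerance $\tau$ has expected loss at most $L$ on every padding of $\D$. Then Algorithm~\ref{alg}, with $\beta=\poly(n,Q,1/\tau,1/\epsilon)$, has expected loss at most $L+\epsilon$ on $\D$ and on every padding of $\D$. The polynomial is universal.
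\end{corollary}

\begin{corollary}\label{cor:iff}
Let $\mathcal F$ be any family of tree distributions, and let $\mathcal F'$ be the family of their paddings. The following are equivalent.
\begin{enumerate}
\item Some SQ algorithm with $Q,1/\tau\le\poly(n/\epsilon)$ has expected loss within $\epsilon$ of the Bayes loss on all of $\mathcal F'$.
\item For every $\D\in\mathcal F$ and every $\epsilon$, there are $k,\Delta$ with $n^k/\Delta\le\poly(n/\epsilon)$ and $\opt_{k,\Delta}(\D)\le R([n])+\epsilon$.
\item Algorithm~\ref{alg} has expected loss within $\epsilon$ of the Bayes loss on all of $\mathcal F'$ whenever $\beta\ge\poly(n/\epsilon)$.
\end{enumerate}
\end{corollary}

\section{Distributions with Conditional Correlation}\label{sec:dist}

We now give concrete families to which the theorems apply. We begin by checking that nothing is lost relative to LCA.

\begin{lemma}\label{lem:lca}
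A noiseless tree distribution that satisfies LCA with parameter $\Delta$ satisfies CCA with parameters $1,\Delta$.
\end{lemma}

So Theorem~\ref{thm:exact} covers every instance of Theorem~1 of \citet{mss19}, including $(\log n)$-parities under biased product distributions. The next two families go beyond LCA.

\subsection{Circuits with Few XOR Gates on Each Path}

The \emph{XOR-depth} of a noiseless circuit is the largest number of gates of the form $\pm z_1z_2$ on a path from a leaf to the root. Circuits of AND/OR/NOT gates have XOR-depth $0$.

\begin{lemma}\label{lem:xor}
For a circuit of XOR-depth $\ell$ and any product distribution, $\opt_{k,\Delta}\le\epsilon$ with $k=2^\ell$ and $\Delta=\epsilon(2n)^{-k}$.
\end{lemma}

Together with Theorem~\ref{thm:main}, this gives the following.

\begin{corollary}
Under every product distribution, Algorithm~\ref{alg} learns every circuit of XOR-depth $\ell$ to expected error $\epsilon$ in time $\poly(n^{2^\ell},1/\epsilon)$.
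\end{corollary}

For comparison, Malach and Shalev-Shwartz construct, for each AND/OR/NOT circuit, one generative distribution under which their algorithm recovers it. Here the product distribution is arbitrary and need not be related to the circuit.

\subsection{Circuits with a Single Correlated Bit}

Next we nest the example from the introduction. Let $G_0(x)=x$ on one bit. For $n=4^i$, split the input into four equal blocks and define
\[
G_i(x^1,x^2,x^3,x^4)=G_{i-1}(x^1)\cdot\big(G_{i-1}(x^3)\wedge G_{i-1}(x^4)\big),
\]
where $\wedge$ is the minimum. This is a circuit of depth $2i$ with $3^i$ relevant bits.

\begin{lemma}\label{lem:example}
Let $x$ be uniform and $y=G_i(x)$. Then:
\begin{enumerate}
\item CCA holds with $k=1$ and $\Delta=n^{-1/2}$.
\item Every node other than $x_1$ and its ancestors is independent of the label.
\item As $n\to\infty$, any $\poly(n)$ Fourier coefficients of $G_i$ have total squared weight $o(1)$.
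\end{enumerate}
\end{lemma}

So these circuits are recovered exactly in polynomial time. Yet LCA fails at every influencing node off a single path, and guarantees for sparse Fourier spectra do not apply.

\section{Discussion}

For tree-structured circuits under product distributions, we have shown that conditional correlation separates easy instances from hard ones. One algorithm, noisy gradient descent on a network with $3(n-1)$ weights, handles all the easy instances. Both of its ingredients have a role in the proof. Joint training passes what has been learned in one subtree to the others, and noise keeps the gates that have no signal yet from becoming useless.

The upper bound extends to trees of bounded fan-in and logarithmic depth (see the end of Appendix~\ref{app:main}). Several questions remain. The degree of our polynomial is surely far from optimal. The formula for $J$ uses the independence of disjoint subtrees, and we do not know a substitute for generative models or for an unknown tree. It would also be interesting to prove the same characterization for ReLU gates.

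\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Until Section~\ref{app:marginals}, we assume that $0<p_j<1$ for all $j$, that the algorithm uses $\hat p_j=p_j$, and that $\beta\ge10^5n^5$. Thus $u_j=\tilde x_j$.

\subsection{A formula for the objective}

We first write the target in the same form as the network. Let $f_v(x)$ be the expected output of node $v$ on input $x$, and let $\mu_v$ and $\sigma_v\le1$ be the mean and standard deviation of $f_v$. We claim that there are unit vectors $\alpha_v\in\reals^3$ such that the functions
\[
z_j=\tilde x_j,\qquad z_v=\inner{\alpha_v,\Phi(z_{v0},z_{v1})}
\]
have mean $0$ and variance $1$, and satisfy $f_v=\mu_v+\sigma_vz_v$.

Indeed, the outputs of the two children are independent given $x$. So $f_v$ is a multilinear polynomial in $f_{v0},f_{v1}$, and by induction it lies in the span of $1,z_{v0},z_{v1},z_{v0}z_{v1}$. These four functions are orthonormal, since the children depend on disjoint sets of bits. This determines $\alpha_v$ if $\sigma_v>0$. If $\sigma_v=0$, we take any unit vector.

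By the same independence, $\E u_v=0$ and $\E u_v^2\le1$ whenever all the vectors $w_v$ lie in the unit ball. Let $m_v=\E[u_vz_v]\in[-1,1]$, so that $m_j=1$ at the leaves. When we expand $u_vz_v$, the cross terms have mean zero, and we get
\[
m_v=\inner{w_v,q_v},\qquad q_v=\alpha_v\odot\Phi(m_{v0},m_{v1}),
\]
where $\odot$ is the coordinatewise product. Note that $q_v$ depends only on the weights strictly below $v$.

Let $\Omega=\{\theta: m_v\ne0\text{ for all }v\}$. Each $m_v$ is real-analytic in $\theta$, and is positive at $\theta=\alpha$. So $\Omega$ is open and its complement has measure zero. On $\Omega$, define the smooth functions
\[
e_v=q_v/\norm{q_v},\qquad \zeta_v=\inner{w_v,e_v}^2\in(0,1).
\]

\begin{lemma}\label{lem:formula}
Let $V_v(A)$ be the set of gates of $V(A)$ in the subtree rooted at $v$. On $\Omega$,
\[
m_v^2=\sum_{A\neq\emptyset}\hat z_v(A)^2\prod_{v'\in V_v(A)}\zeta_{v'},
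\qquad
J=F(\zeta):=\sum_{A\ne\emptyset}\hat f(A)^2\prod_{v\in V(A)}\zeta_v .
\]
\end{lemma}

\begin{proof}
The first identity is trivial at the leaves. At a gate,
\[
m_v^2=\zeta_v\norm{q_v}^2=\zeta_v\big(\alpha_{v,1}^2m_{v0}^2+\alpha_{v,2}^2m_{v1}^2+\alpha_{v,3}^2m_{v0}^2m_{v1}^2\big).
\]
For nonempty sets $A_0,A_1$ of leaves below $v0,v1$, the coefficients of $z_v$ at $A_0$, $A_1$ and $A_0\cup A_1$ are $\alpha_{v,1}\hat z_{v0}(A_0)$, $\alpha_{v,2}\hat z_{v1}(A_1)$ and $\alpha_{v,3}\hat z_{v0}(A_0)\hat z_{v1}(A_1)$. So the identity follows by induction. For the second identity, use $a=\E[fu]=\sigma_om_o$ and $\hat f(A)=\sigma_o\hat z_o(A)$ for $A\ne\emptyset$.
\end{proof}

\subsection{Approximate stationarity}

Let $U(\theta)=\frac12\norm\theta^2-\beta J(\theta)$. A step of the algorithm is $\theta\leftarrow\theta-\eta_tG+\sqrt{2\eta_t}\,\xi$, where
\[
G=\theta-2\beta\,\E_Z[yu]\,\E_{Z'}[y\nabla u].
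\]

\begin{lemma}\label{lem:smooth}
The gradient of $U$ is $11\beta n$-Lipschitz. For every $\theta$, we have $\E G=\nabla U$ and $\E\norm{G-\nabla U}^2\le24\beta^2n/B$. For every value of $T^*$, the final weights satisfy $\E\norm\theta^2\le18\beta^2n$.
\end{lemma}

\begin{proof}
The output $u$ is affine in each $w_v$, and has $L^2$ norm at most $1$ on the product of the unit balls. Its derivative in $w_v$ along a unit vector $h$ is half the difference of its values at $w_v=h$ and $w_v=-h$. So this derivative has $L^2$ norm at most $1$. Applying this twice gives the same bound for mixed derivatives in two different gates.

The map $\theta_v\mapsto w_v$ is $1$-Lipschitz. With $N=1+\norm{\theta_v}^2$, its second derivative along $h$ is
\[
-2h\inner{\theta_v,h}N^{-3/2}-\theta_v\norm h^2N^{-3/2}+3\theta_v\inner{\theta_v,h}^2N^{-5/2},
\]
which has norm at most $6\norm h^2$. Hence, along a unit vector $h=(h_v)_{v\in V}$,
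\[
|\partial_ha|\le\sum_v\norm{h_v}\le\sqrt n,\qquad|\partial_h^2a|\le n+6\le4n .
\]
Since $|a|\le1$, we get $|\partial_h^2J|\le10n$, which proves the first claim.

Every coordinate of $y\nabla u$ has second moment at most $1$, so $\E\norm{y\nabla u}^2\le3n$. The batches are independent, so $G$ is unbiased. The total variance of $\E_Z[yu]\,\E_{Z'}[y\nabla u]$ is
\[
\Var(\E_Z[yu])\;\E\norm{\E_{Z'}[y\nabla u]}^2+a^2\,\E\norm{\E_{Z'}[y\nabla u]-\nabla a}^2\le6n/B .
\]
Finally, by convexity, a step of size $\eta_t\le1$ takes $\E\norm\theta^2$ to at most $(1-\eta_t)\E\norm\theta^2+\eta_t(12\beta^2n+6n)$. Initially $\E\norm\theta^2\le3n$, so the last claim follows by induction.
\end{proof}

We use the following result. Here $\FI(\mathcal P\|\mathcal P^*)=\E_{\mathcal P}\norm{\nabla\log(d\mathcal P/d\mathcal P^*)}^2$ is the relative Fisher information.

\begin{theorem}[\citealp{bala22}, Theorem 7 of the arXiv version, with zero bias]\label{thm:fisher}
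Let $\mathcal P^*\propto e^{-U}$ be a probability distribution on $\reals^p$, where $U$ is twice continuously differentiable and $\nabla U$ is $\Lambda$-Lipschitz. Let $W$ be a standard Brownian motion, and let
\[
\theta^{(t)}=\theta^{(i\eta)}-(t-i\eta)G_i+\sqrt2\,(W_t-W_{i\eta})\qquad\text{for }t\in[i\eta,(i+1)\eta].
\]
Here $G_i$ is an unbiased estimate of $\nabla U(\theta^{(i\eta)})$, computed with fresh randomness, whose mean squared error is at most $\sigma^2$ at every point. If $\eta<1/(14\Lambda)$, then the laws $\mathcal P_t$ of $\theta^{(t)}$ satisfy
\[
\frac1{T\eta}\int_0^{T\eta}\FI(\mathcal P_t\|\mathcal P^*)\,dt\le\frac{2\KL(\mathcal P_0\|\mathcal P^*)}{T\eta}+16\Lambda^2p\eta+8\sigma^2 .
\]
\end{theorem}

From now on, expectations of functions of $\theta$ refer to the final weights of the algorithm. For a vector field $Y$, let $\mathcal AY=\Div Y-\inner{Y,\nabla U}$.

\begin{lemma}\label{lem:stein}
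If $Y$ is smooth, compactly supported, and satisfies $\norm{Y(\theta)}\le\norm\theta$, then $|\E\,\mathcal AY|\le1/\beta$.
\end{lemma}

\begin{proof}
The law of the final weights is the average of $\mathcal P_t$ over $t\in[0,T\eta]$. Each $\mathcal P_t$ has a smooth positive density. Integration by parts and Cauchy--Schwarz give
\[
|\E_{\mathcal P_t}\mathcal AY|=\Big|\E_{\mathcal P_t}\Big\langle Y,\nabla\log\frac{d\mathcal P_t}{d\mathcal P^*}\Big\rangle\Big|\le\sqrt{18\beta^2n\,\FI(\mathcal P_t\|\mathcal P^*)} .
\]
Since $\mathcal P_0$ is the standard Gaussian and $0\le J\le1$, we have $\KL(\mathcal P_0\|\mathcal P^*)\le\beta$. By Lemma~\ref{lem:smooth} and Theorem~\ref{thm:fisher}, the average Fisher information is at most
\[
(2+5808n^3+192n)\beta^{-5}\le6000n^3\beta^{-5}.
\]
By Jensen's inequality, $|\E\,\mathcal AY|^2\le108000\,n^4\beta^{-3}\le\beta^{-2}$.
\end{proof}

\subsection{Moving one coordinate at a time}

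The next lemma is the central step. Given a vector field $X$, we write $\dot g=\inner{X,\nabla g}$ for the derivative of $g$ along it.

\begin{lemma}\label{lem:field}
For every gate $v$ there is a smooth vector field $X$ on $\Omega$ such that:
\begin{enumerate}
\item $2\zeta_v(1-\zeta_v)^2\le\dot\zeta_v\le2\zeta_v(1-\zeta_v)$, and $\dot\zeta_{v'}=0$ for all $v'\ne v$.
\item $1-6\zeta_v\le\Div X-\inner{X,\theta}\le1$.
\item $\norm X\le\norm\theta$, and $|\dot m_{v'}|\le|m_{v'}|$ for all $v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The block of $X$ at a gate is zero unless the gate is $v$ or an ancestor of $v$. So $q_v$ is constant along $X$. For a gate $v'$ that is neither $v$ nor an ancestor of $v$, both $m_{v'}$ and $\zeta_{v'}$ are constant.

\emph{The block at $v$.} Let $s=\inner{\theta_v,e_v}$ and $N=1+\norm{\theta_v}^2$, and abbreviate $\zeta=\zeta_v=s^2/N$. Set
\[
X_v=se_v-\zeta\theta_v=\tfrac N2\nabla_{\theta_v}\zeta .
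\]
Direct computation gives $\inner{X_v,\theta_v}=\zeta$ and $\norm{X_v}^2=N\zeta(1-\zeta-\zeta/N)\le s^2\le\norm{\theta_v}^2$. Therefore
\[
\dot\zeta=2\zeta(1-\zeta-\zeta/N),\qquad \Div_{\theta_v}X_v-\inner{X_v,\theta_v}=(1-3\zeta-2\zeta/N)-\zeta .
\]
The second expression lies in $[1-6\zeta,1]$. Since $s^2\le N-1$, we have $1/N\le1-\zeta$, which gives the stated bounds on $\dot\zeta$. Also, $m_v^2=\zeta\norm{q_v}^2$, so $\lambda_v:=\dot m_v/m_v=\dot\zeta/(2\zeta)\in[0,1]$.

\emph{The blocks at the ancestors.} We go up from $v$ to the root. Let $p$ be the next ancestor and $c$ its child on the path, and assume that $\lambda_c=\dot m_c/m_c\in[0,1]$. The vector $e_p$ depends only on the weights strictly below $p$, where $X$ is already defined. So $\dot e_p$ is defined, and it also depends only on those weights. Set
\[
X_p=(\dot e_pe_p^\top-e_p\dot e_p^\top)\,\theta_p .
\]
The matrix is antisymmetric and does not depend on $\theta_p$. Hence $\Div_{\theta_p}X_p=0$ and $\inner{X_p,\theta_p}=0$, which proves item~2. Since $e_p$ is a unit vector, $\dot e_p\perp e_p$, and so
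\[
\inner{X_p,e_p}+\inner{\theta_p,\dot e_p}=0 .
\]
Thus both $\norm{\theta_p}$ and $\inner{\theta_p,e_p}$ are constant along $X$. This gives $\dot\zeta_p=0$, and proves item~1.

Let $\Pi$ be the projection onto the two coordinates of $\Phi$ that involve $c$. Then $\dot q_p=\lambda_c\Pi q_p$, so $\norm{\dot e_p}\le\norm{\dot q_p}/\norm{q_p}\le1$. It follows that $\norm{X_p}\le\norm{\dot e_p}\norm{\theta_p}\le\norm{\theta_p}$. Finally, $m_p^2=\zeta_p\norm{q_p}^2$ gives
\[
\lambda_p=\dot m_p/m_p=\lambda_c\norm{\Pi q_p}^2/\norm{q_p}^2\in[0,1].
\]
This completes the induction and proves item~3.
\end{proof}

Applying Lemma~\ref{lem:stein} to multiples of this field gives three inequalities. They are all that we will use about the dynamics. We write $\partial_v$ for $\partial/\partial\zeta_v$.

\begin{lemma}\label{lem:three}
Let $v$ be a gate. Let $g$ be a polynomial in $(\zeta_{v'})_{v'\ne v}$ with values in $[0,1]$ on the unit cube. Then
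\begin{align}
\E[g]&\le6\,\E[g\zeta_v]+1/\beta,\label{eq:a}\\
\E[g(1-\zeta_v)^2]&\le10\,\E[g\zeta_v(1-\zeta_v)^2]+1/\beta,\label{eq:b}\\
\E[(1-\zeta_v)^2\zeta_v\,\partial_vF]&\le3/\beta.\label{eq:d}
\end{align}
\end{lemma}

\begin{proof}
Let $X$ be the field of Lemma~\ref{lem:field}, and let $\psi$ be a polynomial in $\zeta$ with values in $[0,1]$ on the unit cube. By Lemma~\ref{lem:formula}, on $\Omega$ we have
\[
\mathcal A(\psi X)=\psi\,(\Div X-\inner{X,\theta})+\dot\zeta_v\,(\partial_v\psi+\beta\psi\,\partial_vF).
\]
This function is bounded.

To apply Lemma~\ref{lem:stein} we cut the field off. Let $H=\log(1+\norm\theta^2)-\sum_{v'}\log m_{v'}^2$. Its sublevel sets are compact subsets of $\Omega$, and $|\dot H|\le2+2n$ by item~3. Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The field $Y_r=\chi(H/r)\psi X$, extended by zero, satisfies the conditions of Lemma~\ref{lem:stein}. Moreover,
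\[
\mathcal AY_r=\chi(H/r)\,\mathcal A(\psi X)+\psi\,\chi'(H/r)\dot H/r .
\]
The final weights lie in $\Omega$ almost surely. Letting $r\to\infty$, bounded convergence gives $\E\,\mathcal A(\psi X)\le1/\beta$. By item~2,
\[
\E\big[\psi(1-6\zeta_v)+\dot\zeta_v\partial_v\psi+\beta\psi\dot\zeta_v\partial_vF\big]\le1/\beta .
\]
The last term in the brackets is nonnegative, since $F$ has nonnegative coefficients.

Taking $\psi=g$ gives \eqref{eq:a}. For $\psi=g(1-\zeta_v)^2$, item~1 gives $\dot\zeta_v\partial_v\psi\ge-4\zeta_v\psi$, and \eqref{eq:b} follows. For $\psi=1$, item~1 gives $2\beta\,\E[\zeta_v(1-\zeta_v)^2\partial_vF]\le5+1/\beta$, and \eqref{eq:d} follows.
\end{proof}

\subsection{Climbing the chain}

\begin{lemma}\label{lem:chain}
Let $S$ be $(k,\Delta)$-reachable, and let
\[
P=\prod_{v\in V(S)}\zeta_v,\qquad \mathcal E=(1-P)+(\hat a-a)^2+(\hat b-\mu_o)^2 .
\]
Then $L_\D(\Net)\le R(S)+\mathcal E$ almost surely, and $\E\,\mathcal E\le\sqrt{6n^{3k+2}/(\beta\Delta^2)}+2/B$.
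\end{lemma}

\begin{proof}
Let $S_0,\dots,S_r$ be a chain for $S$. Let $P_i=\prod_{v\in V(S_i)}\zeta_v$, and let $V_i=V(S_i)\setminus V(S_{i-1})$ be the set of new gates. Every leaf has $d$ ancestors, so $l:=|V_i|\le kd$.

Fix $v\in V_i$. It lies above some $j\in S_i\setminus S_{i-1}$. Keeping only the terms of $F$ with $j\in A\subseteq S_i$, we get
\[
\zeta_v\partial_vF\ge c(j\mid S_i\setminus\{j\})^2P_i\ge\Delta^2P_i .
\]
So \eqref{eq:d} gives $\E[P_i(1-\zeta_v)^2]\le3/(\beta\Delta^2)$.

We now pass from $P_{i-1}$ to $P_i$ by inserting one factor at a time. Apply \eqref{eq:b} with $g=P_{i-1}$, and then apply \eqref{eq:a} once for each of the other $l-1$ gates of $V_i$. Each time, the current polynomial does not involve the coordinate being inserted. This gives
\begin{align*}
\E[P_{i-1}(1-\zeta_v)^2]
&\le10\Big(6^{l-1}\,\E[P_i(1-\zeta_v)^2]+\frac{6^{l-1}-1}{5\beta}\Big)+\frac1\beta\\
&\le\frac{32\cdot6^{l-1}}{\beta\Delta^2}\le\frac{6n^{3k}}{\beta\Delta^2}.
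\end{align*}
Next,
\[
1-P=\sum_i(P_{i-1}-P_i)\le\sum_i\sum_{v\in V_i}P_{i-1}(1-\zeta_v).
\]
The sum has fewer than $n$ terms. Applying Cauchy--Schwarz to each, with $P_{i-1}\le1$, gives $\E[1-P]\le n\sqrt{6n^{3k}/(\beta\Delta^2)}$. The other two terms of $\mathcal E$ each have mean at most $1/B$.

For the loss, recall that $\E u=0$ and $\E u^2\le1$, and that clipping to $[-1,1]$ can only help. So
\[
L_\D(\Net)\le\Var y+(\hat b-\mu_o)^2-2\hat aa+\hat a^2=\Var y-J+(\hat a-a)^2+(\hat b-\mu_o)^2 .
\]
By Lemma~\ref{lem:formula} and \eqref{eq:R}, we have $J\ge P\,(\Var y-R(S))\ge\Var y-R(S)-(1-P)$.
\end{proof}

\subsection{Unknown marginals}\label{app:marginals}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Dh$ be the tree distribution with the same circuit as $\D$ and with marginals $\hat p_j\in(0,1)$. After computing $\hat p$, the algorithm draws at most $m=3\beta^{23}$ examples. Let $\rho=\TV(\D^m,\Dh^m)$, which is a function of $\hat p$.

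If $Y$ is binomial with parameters $M,p$, then $p\,\E[1/(1+Y)]\le1/(M+1)$. Bounding $\KL$ by the $\chi^2$ divergence, we get
\[
\E\KL(p_j\|\hat p_j)\le\E\Big[\frac{p_j^2}{\hat p_j}+\frac{(1-p_j)^2}{1-\hat p_j}\Big]-1\le\frac1{M+1}.
\]
By Pinsker's inequality, $\E\rho\le\sqrt{nm/(2M)}\le n/\beta$. Call $\hat p$ \emph{good} if $\rho\le\epsilon\Delta^2/32$. By Markov's inequality, $\hat p$ is good except with probability $32n/(\beta\epsilon\Delta^2)\le\epsilon/16$.

Fix a good $\hat p$, and let $S=S_{k,\Delta}$ be defined with respect to $\D$. A predictor with values in $[-1,1]$ has pointwise loss in $[0,4]$. So replacing $\D$ by $\Dh$ changes every value of $R$ by at most $4\rho$, and every squared conditional correlation by at most $8\rho\le\Delta^2/4$. In particular, $S$ is $(k,\Delta/2)$-reachable under $\Dh$. Consider the run that draws its remaining examples from $\Dh$. Lemma~\ref{lem:chain} applies to this run, and gives
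\begin{equation}\label{eq:E}
\E\,\mathcal E\le\sqrt{24\cdot10^{-5}}\,\epsilon+2/B\le\epsilon/4 .
\end{equation}
So its expected loss under $\Dh$ is at most $R(S)+4\rho+\epsilon/4$, where $R$ refers to $\D$. Switching the training examples back to $\D$ costs at most $4\rho$, and so does switching the test example. Adding the contribution of the bad $\hat p$, we get
\[
\E\,L_\D(\Net)\le R(S)+\frac{12\epsilon}{32}+\frac\epsilon4+4\cdot\frac\epsilon{16}\le R(S)+\epsilon .\qedhere
\]
\end{proof}

\paragraph{Other trees.} Consider any known tree with $n$ leaves, depth $d$, and fan-in between $2$ and $r$. Let $\Phi$ list all non-constant multilinear monomials in the children. The proof used that $\Phi$ has three coordinates only in the constants of Lemmas~\ref{lem:smooth} and~\ref{lem:stein}, and in the term $3\zeta$ of the divergence. So the constants $6$ and $10$ in Lemma~\ref{lem:three} become $2^r+2$ and $2^r+6$. Theorem~\ref{thm:main} then holds for $\beta\ge C_r\,n^5(2^r+2)^{kd}/(\Delta\epsilon)^2$, where $C_r$ depends only on $r$.

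\section{Proofs of Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $K=4/\Delta$ and $\omega=\Delta^4/(320n)^2$, so that $\epsilon=\delta\omega$. By CCA and \eqref{eq:c}, $S=S_{k,\Delta}$ is exactly the set of bits on which $f$ depends. Fix a good $\hat p$ and consider the run on $\Dh$. All the notation of Appendix~\ref{app:main} now refers to $\Dh$, which has full support. By \eqref{eq:E}, we have $\mathcal E\le\omega$ except with probability $\delta/4$. We show that $\mathcal E\le\omega$ implies exact recovery. The real run then fails with probability at most $\epsilon/16+\epsilon/32+\delta/4\le\delta$.

\emph{Live nodes.} Call the leaves in $S$ and the gates in $V(S)$ live. For a live node $v$, write $f=g+f_vg'$, where $g$ and $g'$ do not depend on the bits below $v$, and $|g'|\le1$. Take $j\in S$ below $v$ (or $j=v$ if $v$ is a leaf). Then $g'\not\equiv0$, and
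\[
\Delta^2/4\le\sum_{A\ni j}\hat f(A)^2\le\sigma_v^2 .
\]
So $|z_v|\le2/\sigma_v\le K$ everywhere. Since $g'\not\equiv0$, every bit on which $z_v$ depends is in $S$. This has two consequences. First, the coordinates of $\alpha_v$ that involve a non-live child are zero. Second, Lemma~\ref{lem:formula} gives $m_v^2\ge P\ge1-\omega$.

\emph{The weights are nearly correct.} Let $s_v=\sign m_v$. For a live gate, let $w_v^*=s_v\,\alpha_v\odot\Phi(s_{v0},s_{v1})$, a unit vector. By the two facts above, $\norm{s_vq_v-w_v^*}\le\omega$. Hence $\inner{w_v,w_v^*}\ge|m_v|-\omega\ge1-2\omega$, and so $\norm{w_v-w_v^*}\le2\sqrt\omega$.

\emph{The outputs are nearly correct.} Let $\bar u_v$ be the output of $v$ in the clipped network, and let $\bar f_v=\mu_v+\sigma_vs_v\bar u_v$. Let $E_v=\max_x|\bar f_v(x)-f_v(x)|$ if $v$ is live, and $E_v=0$ otherwise. At the leaves $E_j=0$.

For a live gate $v$, substitute $z_c=(f_c-\mu_c)/\sigma_c$ for each live child $c$ in the expression $\mu_v+\sigma_v\inner{\alpha_v,\Phi(z_{v0},z_{v1})}$. This writes $f_v$ as a multilinear polynomial $\Gamma$ in the outputs of the live children. These outputs take all sign patterns, so $\Gamma$ is $\pm1$ on every sign pattern. At a sign pattern, its first and mixed derivatives are therefore at most $1$ in absolute value. Before clipping at $v$, the value of $\bar f_v$ is
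\[
\Gamma\big((\bar f_c)_{c\text{ live}}\big)+\sigma_vs_v\inner{w_v-w_v^*,\Phi(\bar u_{v0},\bar u_{v1})}.
\]
The second term is at most $4K^2\sqrt\omega=1/(5n)$ in absolute value. Clipping does not increase the error, since $|z_v|\le K$. So
\[
1+E_v\le(1+E_{v0})(1+E_{v1})+\frac1{5n}.
\]
By induction, $1+E_o\le(1+\frac1{5n})^n<\frac54$. If the root is not live, then $f$ is constant, $\sigma_o=0$ and $\bar f_o=f$. In both cases $|\bar f_o-f|<1/4$ everywhere.

Finally, $|\hat b-\mu_o|\le\sqrt\omega$ and $|\hat a-\sigma_os_o|\le|\hat a-a|+\sigma_o(1-|m_o|)\le2\sqrt\omega$. So $|\hat b+\hat a\bar u_o-\bar f_o|\le3K\sqrt\omega<1/4$. Thus $\hat b+\hat a\bar u_o$ is within $1/2$ of $f$ on every input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S=S_{k,\Delta}$. For $I\subseteq[n]\setminus S$, let $W_I=\sum_{A:\,A\setminus S=I}\hat f(A)^2$. If $1\le|I|\le k$, then $W_I<\Delta^2$. Otherwise, by \eqref{eq:c}, we could extend the chain from $S$ to $S\cup I$. Also $\sum_IW_I\le1$. Therefore
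\begin{equation}\label{eq:W}
\sum_{I\ne\emptyset}W_I\,n^{-|I|}\le\Delta^2\big((1+1/n)^n-1\big)+n^{-k-1}\le\kappa .
\end{equation}

Set $\pi_j=1$ for $j\in S$, and draw the other $\pi_j$ independently and uniformly. Let $f^\pi$ be the conditional mean of the label under $\D_\pi$. Grouping its monomials by $I=A\setminus S$, write
\[
f^\pi=f^0+\sum_{I\ne\emptyset,\ W_I>0}\sqrt{W_I}\;b_{I,\pi_I}.
\]
Here $f^0$ does not depend on $\pi$, and $b_{I,\pi_I}$ has unit norm and depends on $\pi$ only through its restriction $\pi_I$. Different pairs $(I,\pi_I)$ involve different monomials, so these functions are orthonormal. For any function $\psi$ of the input with $|\psi|\le1$, Cauchy--Schwarz, \eqref{eq:W} and Bessel's inequality give
\begin{equation}\label{eq:var}
\E_\pi\inner{\psi,f^\pi-f^0}^2\le\kappa\;\E_\pi\sum_In^{|I|}\inner{\psi,b_{I,\pi_I}}^2=\kappa\sum_{I,\pi_I}\inner{\psi,b_{I,\pi_I}}^2\le\kappa .
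\end{equation}

Let $\D^0$ have the same input distribution as the paddings, and a $\pm1$ label with conditional mean $f^0$. Its Bayes loss is $R(S)$. The oracle answers with the expectation under $\D^0$ whenever this is valid, and with the true expectation otherwise.

Fix the coins of the algorithm, and consider the run in which every answer comes from $\D^0$. Its queries and its output $g^0$ do not depend on $\pi$. We may assume $|g^0|\le1$, since clipping reduces the loss. Every query has the form $\psi_0(x)+y\psi(x)$ with $|\psi|\le1$, and its expectations under $\D_\pi$ and $\D^0$ differ by $\inner{\psi,f^\pi-f^0}$. By \eqref{eq:var} and a union bound, the real run differs from this one with probability at most $Q\kappa/\tau^2$. When the runs agree, the loss is
\[
L_{\D_\pi}(g^0)=L_{\D^0}(g^0)-2\inner{g^0,f^\pi-f^0}\ge R(S)-2|\inner{g^0,f^\pi-f^0}| .
\]
Using \eqref{eq:var} again and $R(S)\le1$, the loss averaged over $\pi$ and the coins is at least $R(S)-Q\kappa/\tau^2-2\sqrt\kappa$. Some $\pi$ attains at least this average.
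\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simulate}]
Let $\Delta=\epsilon\tau/(10\sqrt Q)$, and let $k$ be the least positive integer with $n^{-k-1}\le\Delta^2$. Then $n^k\le\max(n,\Delta^{-2})$ and $\kappa\le3\Delta^2$. Theorem~\ref{thm:lower} gives $\opt_{k,\Delta}(\D)\le L+\epsilon/2$. Now apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$, to $\D$ and to its paddings, which have $n^2$ inputs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The previous proof shows that 1 implies 2, and Theorem~\ref{thm:main} shows that 2 implies 3. It remains to simulate Algorithm~\ref{alg} with statistical queries. Consider any tree distribution on $n$ inputs and any $\beta\ge n$, and let $\tau=\beta^{-30}$. We modify the algorithm in three steps, each of which changes the expected loss by $O(n/\beta)$.

First, query the marginals, and generate the first $M$ inputs from the product distribution that the answers describe. This changes the law of $\hat p$ by at most $nM\tau$ in total variation. So the cost of the remaining steps may be computed for the original law of $\hat p$.

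Second, replace all batch averages by expectations under $\Dh$. Passing from $\D$ to $\Dh$ costs $O(\E\rho)=O(n/\beta)$. Suppose that two runs use drifts $G$ whose mean squared difference is at most $\gamma^2$ at every $\theta$. By the chain rule, convexity, and the formula for the divergence between Gaussians, the divergence $\KL$ between their final weights is at most $T\eta\gamma^2/4$. Here $\gamma^2=24\beta^2n/B$, so it is at most $6n/\beta^2$, and Pinsker's inequality applies. Replacing $\hat a,\hat b$ by their means changes the expected loss by $O(B^{-1/2})$.

Third, each of these expectations is of a function with second moment at most $1$ under $\Dh$. Clip the function at $\beta^5$, query a rescaled copy under $\D$, and clip the resulting estimate to $[-1,1]$. The error is at most
\[
\gamma_0=\beta^{-5}+\beta^5\big(\tau+2\TV(\D,\Dh)\big).
\]
Since $\E\TV(\D,\Dh)\le\sqrt{n/M}$, we have $\E\gamma_0=O(\beta^{-5})$. The drift changes by $O(\beta\sqrt n\,\gamma_0)$. By the same bound on $\KL$, the expected loss changes by $O(\beta^4\sqrt n\,\E\gamma_0)=O(n/\beta)$.

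The resulting algorithm makes $O(nT)$ queries. Choosing $\beta$ to be a large enough polynomial in $n/\epsilon$ shows that 3 implies 1.
\end{proof}

\section{Proofs of Section~\ref{sec:dist}}

\begin{proof}[Proof of Lemma~\ref{lem:lca}]
If $f$ depends on $x_j$, then LCA gives $|\mathrm{Cov}(x_j,y)|\ge|\E[x_jy]|-|\E[y]|>\Delta$. Since $\Var x_j\le1$, we get $c(j\mid\emptyset)>\Delta$. So $\{j\}$ is $(1,\Delta)$-reachable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:xor}]
Let $I_j=\sum_{A\ni j}\hat f(A)^2$. We prove two claims by induction on $\ell$, for all circuits with at most $n$ inputs and XOR-depth at most $\ell$.
\begin{itemize}
\item[(a)] If $I_j>0$, there is a set $A\ni j$ with $|A|\le2^\ell$ and $|\hat f(A)|\ge I_j\,(2n)^{1-2^\ell}$.
\item[(b)] There is a set $A$, possibly empty, with $|A|\le2^\ell$ and $|\hat f(A)|\ge(2n)^{-2^\ell}$.
\end{itemize}
Claim (a) implies (b): since $\E f^2=1$, either $\hat f(\emptyset)^2\ge1/2$ or some $I_j\ge1/(2n)$.

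To prove (a), let $D=(f|_{x_j=1}-f|_{x_j=-1})/2$, and let $\sigma_j$ be the standard deviation of $x_j$. Then $I_j=\sigma_j^2\,\E D^2$, and $\hat f(A\cup\{j\})=\sigma_j\hat D(A)$ for $j\notin A$. By the chain rule, $D$ is a product with one factor for each gate on the path from $j$ to the root. This factor is a function of the child that is off the path, so different factors depend on disjoint sets of bits.

At a gate that is not of the form $\pm z_1z_2$, the factor $g$ takes values in $\{0,1\}$ or in $\{0,-1\}$. So $|\E g|=\E g^2$. At the $i$-th XOR gate from the top, the factor is, up to sign, a circuit of XOR-depth at most $\ell-i$, and its square is $1$. Choose a set $A_i$ for this circuit by (b), and let $A=\{j\}\cup\bigcup_iA_i$. Then $|A|\le1+\sum_{i=1}^\ell2^{\ell-i}=2^\ell$, and
\[
|\hat f(A)|\ge\sigma_j\,\E D^2\prod_{i=1}^\ell(2n)^{-2^{\ell-i}}\ge I_j\,(2n)^{1-2^\ell}.
\]
For $\ell=0$ this argument does not use (b), so the induction is complete.

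By \eqref{eq:c}, a set $A$ with $|A|\le k$ and $|\hat f(A)|\ge\Delta$ is reachable in one step. So by (a), every $j$ with $I_j\ge\epsilon/n$ is in $S_{k,\Delta}$. Therefore $R(S_{k,\Delta})\le\sum_{j\notin S_{k,\Delta}}I_j\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
Write $g_r=G_{i-1}(x^r)$. Then
\begin{equation}\label{eq:G}
G_i=\tfrac12\,(-g_1+g_1g_3+g_1g_4+g_1g_3g_4).
\end{equation}
By induction, $G_i$ is $x_1$ times a $\pm1$-valued function of the other bits. So it has mean zero and is independent of $(x_2,\dots,x_n)$, which proves item~2. It also follows that the four terms in \eqref{eq:G} involve different monomials.

For item~1, we show by induction that the relevant bits of $G_i$ are $(1,2^{-i})$-reachable. This is clear for $i=0$. Reveal the relevant bits of $x^1$, then those of $x^3$, and then those of $x^4$, each in the order given by the induction. In the sum \eqref{eq:c}, keep only the monomials of $g_1/2$, of $g_1g_3/2$ and of $g_1g_4/2$, respectively. Since $\E g_1^2=1$, each conditional correlation is at least half of its value for $G_{i-1}$.

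For item~3, draw $A$ with probability $\hat G_i(A)^2$. By \eqref{eq:G}, $A$ is generated from the top down: each retained block retains its first sub-block, and retains the third and the fourth independently with probability $1/2$. So $|A|$ is the size of generation $i$ in a branching process with one to three children and mean two. By the Kesten--Stigum theorem \citep{ks66}, in a supercritical branching process with bounded offspring and no extinction, the generation size divided by its mean converges almost surely to a positive limit. Here the mean is $2^i=\sqrt n$, so the sets with $|A|<n^{1/3}$ have total weight $o(1)$.

Each branching choice has probability $1/4$ and increases the number of retained blocks by at most $2$. So $\hat G_i(A)^2\le2^{1-|A|}$. Hence any $\poly(n)$ sets with $|A|\ge n^{1/3}$ also have total weight $o(1)$.
\end{proof}

\end{document}
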